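# A Short Proof of Existence and Error Bounds for the MLE in the BTL Model with Parametric Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the unconstrained maximum likelihood estimator (MLE) in the Bradley–Terry–Luce (BTL) model with a linear-in-parameter utility and an arbitrary fixed questionnaire. Li and Xu proved that the MLE exists and obeys query-wise and Fisher-norm error bounds once the sample size is of order $d_\theta^{3/2}$, up to design and logarithmic factors, where $d_\theta$ is the parameter dimension. We give a short proof of this theorem. We replace the binary responses by fractional ones that leave the score equation unchanged. Existence is then immediate, and one inner product bounds the error. No fixed-point theorem, localization step or bias expansion is needed. The argument works under weaker hypotheses: existence requires only a sample size of order $d_\theta\log d$, where $d$ is the number of alternatives. The second-order expansion and the Euclidean rate of Li and Xu follow from the same estimates.

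## 1 Introduction

In preference elicitation, a decision maker compares pairs drawn from $d$ alternatives, and the experimenter estimates a utility function from the $N$ answers. Under the BTL model with $d_\theta$ linear parameters, this is logistic regression with a deterministic design. The answers may be separable even when the parameter is identifiable, and then no finite MLE exists [2].

For random covariates, existence has been studied in detail [6, 7, 16]. For fixed designs, the usual approach confines the estimator to a region where the likelihood has nearly constant curvature. Doing so with a Fisher-norm ball around the truth, as in [3, 13], takes a sample size of order $d_\theta^2$.

Li and Xu [12, Theorem 4.1] lowered this order to $d_\theta^{3/2}$. They expand the score to third order, subtract the second-order bias, and apply Brouwer's theorem on an intersection of two norm balls. Checking that their map preserves this set takes five concentration events and six remainder estimates. A separate strong convexity argument then gives the Fisher-norm bound. We know of no other proof of their theorem, and we ask:

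*Can the existence and accuracy of the MLE be proved without first localizing it?*

Our answer draws on three earlier ideas.

First, an exponential-family MLE exists when the observed sufficient statistic is also produced by an interior vector of means; see Haberman [10]. Such vectors also appear in the variational formula for the logistic likelihood ratio used by Chardon, Pathak and Zhivotovskiy [8]. We obtain one from a Newton step, much as dual feasible points are obtained in interior-point methods [5, Chapter 11].

Second, we compare the MLE with a single Newton step from the truth. Han, Luo and Xu [11], building on Chen [9], make this comparison in the classical ranking model, and theirs is the closest method to ours. They use a surrogate likelihood, localization and electrical-network estimates. The last of these are specific to graphs and do not cover general query vectors.

Third, we control the logistic function with Bach's self-concordance inequality [3]. The leverage identities and the treatment of the linear term below are as in [12], and we prove them again.

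### 1.1 Main contributions

- We prove a deterministic lemma (Lemma 5.1). If the linearized estimator moves every queried log-odds by at most $1/2$, then the MLE exists, and a single sum of fourth powers controls its distance from the linearized estimator.
- Combining the lemma with two textbook concentration inequalities, we obtain [12, Theorem 4.1] under weaker hypotheses (Theorem 3.1). The whole proof is in Section 5.1.
- We recover the remaining upper bounds of [12] (Theorem 3.2 and Corollary 3.1) without the vector-valued Hanson–Wright inequality [1] or the matrix Bernstein inequality used there.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The theorems are proved in Section 5 and the corollary in Appendix A. Appendix B states the three standard inequalities we use. No result of [12] is assumed.

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^\top\mathbf M\mathbf x$. The symbol $\lesssim$ hides an absolute constant. A hypothesis $N\gtrsim m$ means $N\ge Cm$ for a sufficiently large absolute constant $C$.

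## 2 Model Setup and Identifiability

### 2.1 Questionnaire and Responses

Alternative $i\in[d]$ has a known feature vector $\boldsymbol\phi_i$ and utility $\mathbf w^\top\boldsymbol\phi_i$. As in [12], linear equality constraints on $\mathbf w$ are removed by writing $\mathbf w=\mathbf w_o+\mathbf V\boldsymbol\theta$ with $\boldsymbol\theta\in\mathbb R^{d_\theta}$.

The questionnaire is a fixed list of $N$ pairs, with repetitions allowed. If the $j$-th pair is $(i,k)$, its query vector and log-odds are
$$
\mathbf q_j:=\mathbf V^\top(\boldsymbol\phi_i-\boldsymbol\phi_k),\qquad
\eta_j(\boldsymbol\theta):=\frac{\mathbf w_o^\top(\boldsymbol\phi_i-\boldsymbol\phi_k)+\mathbf q_j^\top\boldsymbol\theta}{\sigma},
$$
where $\sigma>0$ is known. There are at most $\binom d2$ distinct query vectors. Let $\Psi(s):=\log(1+e^s)$.

**Assumption 2.1 (Response law).** For some $\boldsymbol\theta^\star$, the responses $Y_1,\dots,Y_N$ are independent Bernoulli variables with means $p_j:=\Psi'(\eta_j^\star)$, where $\eta_j^\star:=\eta_j(\boldsymbol\theta^\star)$.

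**Assumption 2.2 (Bounded dynamic range).** For some $B>1$, $\max_j|\eta_j^\star|\le\log B$.

**Assumption 2.3 (Identifiability).** $\mathbf W:=N^{-1}\sum_j\mathbf q_j\mathbf q_j^\top\succ\mathbf 0$.

These are the assumptions of [12, Theorem 4.1]. They imply $d_\theta\le\binom d2$ and
$$
v_j:=\Psi''(\eta_j^\star)=p_j(1-p_j)\ge\frac{B}{(1+B)^2}\ge\frac1{4B}.\tag{1}
$$

### 2.2 Likelihood Function

The MLE $\hat{\boldsymbol\theta}$ is the minimizer over $\mathbb R^{d_\theta}$, when there is one, of
$$
\ell(\boldsymbol\theta):=\frac1N\sum_j\big[\Psi(\eta_j(\boldsymbol\theta))-Y_j\eta_j(\boldsymbol\theta)\big].
$$
The Fisher information, coherence level and query-wise norm are
$$
\mathcal I:=\nabla^2\ell(\boldsymbol\theta^\star)=\frac1{N\sigma^2}\sum_jv_j\mathbf q_j\mathbf q_j^\top,\qquad
\mu_Q:=\max_j\frac{\mathbf q_j^\top\mathbf W^{-1}\mathbf q_j}{d_\theta},\qquad
\|\mathbf x\|_{Q,\infty}:=\max_j|\mathbf q_j^\top\mathbf x|.
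$$

Since $\Psi'''=\Psi''(1-2\Psi')$ and $\Psi^{(4)}=\Psi''(1-6\Psi'')$, both are at most $\Psi''$ in absolute value. In particular $\log\Psi''$ is 1-Lipschitz, which is the self-concordance inequality
$$
e^{-|s|}\,\Psi''(\eta)\le\Psi''(\eta+s)\le e^{|s|}\,\Psi''(\eta).\tag{2}
$$

## 3 The MLE Error Rate

Assumptions 2.1–2.3 are in force from now on.

**Theorem 3.1.**

*(i) If $N\ge384\,B\mu_Qd_\theta\log d$, then with probability at least $1-d^{-2}$ the MLE exists and is unique.*

*(ii) If*
$$
N\gtrsim B\mu_Qd_\theta\big(\sqrt{d_\theta}+B^2\log d\big),\tag{3}
$$
*then with probability at least $1-d^{-2}$ the MLE exists, is unique, and satisfies*
$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\star\|_{Q,\infty}\lesssim\sqrt{\frac{\sigma^2B\mu_Qd_\theta\log d}{N}}+\frac{\sigma B\mu_Qd_\theta^{3/2}}{N},\tag{4}
$$
$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\star\|_{\mathcal I}\lesssim\sqrt{\frac{d_\theta\log d}{N}}.\tag{5}
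$$

The proof is in Section 5.1. For both existence and the error bounds, Theorem 4.1 of [12] assumes
$$
N\gtrsim B^3\mu_Qd_\theta^{3/2}\log^3d,\tag{6}
$$
which implies (3). Its bounds are (4), and (5) with an extra factor $\sqrt B$, with failure probability $d^{-c}$ for some $c>1$. Theorem 3.1 therefore contains it.

The order in part (i) cannot be improved over all designs.

**Example 3.1.** Take $d=d_\theta+1$ alternatives with features $\mathbf e_1,\dots,\mathbf e_{d_\theta},\mathbf 0$, no constraints, $\sigma=1$ and $\boldsymbol\theta^\star=(\log B)\mathbf 1$. Compare each $\mathbf e_i$ with $\mathbf 0$ exactly $n$ times, so that $N=nd_\theta$ and $\mu_Q=1$.

The likelihood factors over coordinates, so there is no MLE if some $\mathbf e_i$ wins all its comparisons. These events are independent, and each has probability $(1+1/B)^{-n}\ge e^{-n/B}$. If $N\le\frac12Bd_\theta\log d_\theta$, the MLE thus exists with probability at most $\exp(-d_\theta e^{-n/B})\le\exp(-\sqrt{d_\theta})$.

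For the refined result, define the linear term and the second-order bias as in [12]:
$$
\Delta_{lin}:=-\mathcal I^{-1}\nabla\ell(\boldsymbol\theta^\star),\qquad
\Delta_{bias}:=-\frac{\mathcal I^{-1}}{2N^2\sigma^3}\sum_j\Psi'''(\eta_j^\star)\,(\mathbf q_j^\top\mathcal I^{-1}\mathbf q_j)\,\mathbf q_j.
$$

**Theorem 3.2.** *Assume (6), and put $\omega:=d_\theta^{-1/4}+B^{-3/2}\log^{-2}d$. With probability at least $1-d^{-2}$, the MLE exists and $\mathbf R:=\hat{\boldsymbol\theta}-\boldsymbol\theta^\star-\Delta_{lin}-\Delta_{bias}$ satisfies*
$$
\|\mathbf R\|_{Q,\infty}\lesssim\omega\,\frac{\sigma B\mu_Qd_\theta^{3/2}}N+\frac1{d_\theta^{1/4}\log d}\sqrt{\frac{\sigma^2B\mu_Qd_\theta\log d}N},\tag{7}
$$
$$
\|\mathbf R\|_2\lesssim\omega\,\frac{\sqrt{\|\mathcal I^{-1}\|B\mu_Q}\;d_\theta}{N}+\sqrt{\frac{\operatorname{tr}(\mathcal I^{-1})}N}.\tag{8}
$$

The proof is in Section 5.2. This is [12, Theorem 4.2], with two changes in the Euclidean bound. The extra condition $N\gtrsim B^4\mu_Qd_\theta\log d$ is dropped. So is a factor $\sqrt{\log d_\theta}$ in the last term, whose derivation in [12] presumes $d_\theta\ge2$.

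The next result contains [12, Corollaries 4.1 and 4.2].

**Corollary 3.1.** *Let $\mathcal L(\boldsymbol\theta):=\mathbb E\,\ell(\boldsymbol\theta)$ and $r_{\rm eff}:=\operatorname{tr}(\mathcal I^{-1})/\|\mathcal I^{-1}\|$.*

*(i) Under (3), with probability at least $1-d^{-2}$,*
$$
\mathcal L(\hat{\boldsymbol\theta})-\mathcal L(\boldsymbol\theta^\star)\lesssim \frac{d_\theta\log d}{N}.
$$

*(ii) Suppose that (6) holds, $d_\theta\ge2$, and $N\gtrsim B\mu_Qd_\theta^2/(r_{\rm eff}\log d_\theta)$. Then with probability at least $1-d^{-2}-d_\theta^{-2}$,*
$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta^\star\|_2^2\lesssim\frac{\operatorname{tr}(\mathcal I^{-1})\log d_\theta}{N}.
$$

## 4 Concluding Remarks

In our argument, existence requires only that the linear term be small along each query. The scale $d_\theta^{3/2}$ enters later, when a Fisher-norm bound on the remainder is converted into a query-wise bound. This agrees with the simulations of [12], where the MLE is finite at smaller sample sizes than their theorem requires.

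We have not revisited the minimax lower bounds of [12], nor tried to optimize the power of $B$ in (3).

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.1

#### Normalization

Set
$$
\mathbf H:=N\mathcal I,\qquad \mathbf z_j:=\frac{\mathbf H^{-1/2}\mathbf q_j}{\sigma},\qquad a:=\frac{4B\mu_Qd_\theta}{N}.
$$
By (1), $\mathcal I\succeq\mathbf W/(4B\sigma^2)$. Hence
$$
\sum_jv_j\mathbf z_j\mathbf z_j^\top=\mathbf I,\qquad \sum_jv_j\|\mathbf z_j\|_2^2=d_\theta,\qquad\|\mathbf z_j\|_2^2\le a.\tag{9}
$$

For any $\mathbf u\in\mathbb R^{d_\theta}$, **we write $u_j:=\mathbf z_j^\top\mathbf u$** for $j\in[N]$. By (9), the matrix $\mathbf Z$ with rows $\sqrt{v_j}\,\mathbf z_j^\top$ has orthonormal columns. So for all $\mathbf u$ and all real $c_1,\dots,c_N$,
$$
|u_j|\le\sqrt a\,\|\mathbf u\|_2,\qquad\sum_jv_ju_j^2=\|\mathbf u\|_2^2,\qquad\Big\|\sum_jc_j\mathbf z_j\Big\|_2^2\le\sum_j\frac{c_j^2}{v_j}.\tag{10}
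$$

In the variable $\mathbf u=\mathbf H^{1/2}(\boldsymbol\theta-\boldsymbol\theta^\star)$, the loss $N\ell$ becomes
$$
f(\mathbf u):=\sum_j\big[\Psi(\eta_j^\star+u_j)-Y_j(\eta_j^\star+u_j)\big].
$$
The two errors become $\|\boldsymbol\theta-\boldsymbol\theta^\star\|_{Q,\infty}=\sigma\max_j|u_j|$ and $\|\boldsymbol\theta-\boldsymbol\theta^\star\|_{\mathcal I}=\|\mathbf u\|_2/\sqrt N$. Finally, put
$$
\mathbf g:=\sum_j(Y_j-p_j)\mathbf z_j=\mathbf H^{1/2}\Delta_{lin},\qquad S:=\sum_jv_jg_j^4.
$$

#### A deterministic bound

**Lemma 5.1.** *If $\max_j|g_j|\le1/2$, then $f$ has a unique minimizer $\hat{\mathbf u}$, and $\mathbf h:=\hat{\mathbf u}-\mathbf g$ satisfies*
$$
\|\mathbf h\|_2\le\sqrt{2S}+2\sqrt a\,S.
$$

*Proof.* **Step 1: existence.** Define the fractional responses
$$
\tilde Y_j:=p_j+v_jg_j.
$$
They lie in $(0,1)$ because $v_j\le\min\{p_j,1-p_j\}$. By (9),
$$
\sum_j\tilde Y_j\mathbf z_j=\sum_jp_j\mathbf z_j+\mathbf g=\sum_jY_j\mathbf z_j,
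$$
so replacing every $Y_j$ by $\tilde Y_j$ changes $f$ only by a constant. Since $\Psi(s)\ge\max\{s,0\}$,
$$
\Psi(s)-\tilde Y_js\ge\min\{\tilde Y_j,1-\tilde Y_j\}\,|s|.
$$
The $\mathbf z_j$ span $\mathbb R^{d_\theta}$, so $f$ is coercive. It is also strictly convex, as $\Psi''>0$. Hence it has a unique minimizer.

**Step 2: error.** The equation $\mathbf h^\top\nabla f(\hat{\mathbf u})=0$ can be written as
$$
\sum_j\big[\Psi'(\eta_j^\star+g_j+h_j)-\Psi'(\eta_j^\star+g_j)\big]h_j=\sum_j\big[\tilde Y_j-\Psi'(\eta_j^\star+g_j)\big]h_j.
$$
Integrating (2) and using $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we see that the $j$-th term on the left is at least
$$
e^{-1/2}v_j\big(1-e^{-|h_j|}\big)|h_j|\ge0.6\,\frac{v_jh_j^2}{1+|h_j|}.
$$
The $j$-th bracket on the right equals $\int_0^{g_j}[v_j-\Psi''(\eta_j^\star+s)]\,ds$. By (2) and $|g_j|\le1/2$, its absolute value is at most
$$
v_j\big(e^{|g_j|}-1-|g_j|\big)\le0.6\,v_jg_j^2.
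$$
Therefore
$$
T:=\sum_j\frac{v_jh_j^2}{1+|h_j|}\le\sum_jv_jg_j^2|h_j|=\sum_jv_jg_j^2\,\frac{|h_j|+h_j^2}{1+|h_j|}\le\sqrt{ST}+\frac T4,
$$
where the last step uses Cauchy–Schwarz and $g_j^2\le1/4$. Thus $T\le2S$, and (10) gives
$$
\|\mathbf h\|_2^2\le\big(1+\max_j|h_j|\big)T\le2S+2\sqrt a\,S\,\|\mathbf h\|_2.
$$
Solving this quadratic inequality proves the claim. $\square$

#### Two tail bounds

**Lemma 5.2.** *Let $t\ge1$ and $at\le1$.*

*(i) For each fixed $\mathbf x\in\mathbb R^{d_\theta}$, $\ \mathbb P\{|\mathbf x^\top\mathbf g|>2\sqrt t\,\|\mathbf x\|_2\}\le2e^{-t}$.*

*(ii) $\mathbb P\{\sqrt S>4\sqrt{ad_\theta}+16\sqrt a\,Bt\}\le e^{-t}$.*

*Proof.* (i) The sum $\mathbf x^\top\mathbf g=\sum_ix_i(Y_i-p_i)$ has independent centered terms. By (10), each is bounded by $\sqrt a\|\mathbf x\|_2$, and the total variance is $\|\mathbf x\|_2^2$. Bernstein's inequality (Lemma B.1) bounds the probability by $2\exp\big(-4t/(2+\frac43\sqrt{at})\big)\le2e^{-t}$.

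(ii) For $\mathbf x=\mathbf z_j$, the same sum equals $g_j$ and its terms are bounded by $a\le1$. Expanding the fourth power gives
$$
\mathbb Eg_j^4\le3\|\mathbf z_j\|_2^4+a^2\|\mathbf z_j\|_2^2\le4a\|\mathbf z_j\|_2^2.
$$
By (9) and Jensen's inequality, $\mathbb ES^{1/4}\le(4ad_\theta)^{1/4}$.

Now $S^{1/4}$ is the value at $\mathbf g$ of the norm $\mathbf u\mapsto(\sum_jv_ju_j^4)^{1/4}$, and this norm is at most $a^{1/4}\|\mathbf u\|_2$ by (10). The affine map $(Y_1,\dots,Y_N)\mapsto\mathbf g$ is $2\sqrt B$-Lipschitz by (1) and (10). Hence $S^{1/4}$ is a convex, $2a^{1/4}\sqrt B$-Lipschitz function of the responses. By Lemma B.2, with probability at least $1-e^{-t}$,
$$
S^{1/4}\le(4ad_\theta)^{1/4}+2a^{1/4}\sqrt{2Bt}.
$$
Squaring gives (ii). $\square$

#### Combining the bounds

Take $t:=6\log d$. The hypothesis of part (i) says that $at\le1/16$. Let $\mathscr E$ be the event
$$
|g_j|\le2\sqrt t\,\|\mathbf z_j\|_2\ \text{ for all }j,\qquad\sqrt S\le4\sqrt{ad_\theta}+16\sqrt a\,Bt.
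$$
There are at most $\binom d2$ distinct $\mathbf z_j$, so Lemma 5.2 gives $\mathbb P(\mathscr E^c)\le d^2e^{-t}=d^{-4}$. On $\mathscr E$ we have $\max_j|g_j|\le2\sqrt{at}\le1/2$, and Lemma 5.1 proves part (i).

Under (3) we have $a\sqrt{d_\theta}\le1$ and $B^2at\le1/16$, so $\sqrt a\,Bt\le\sqrt t$. On $\mathscr E$ it follows that $\sqrt{aS}\lesssim a\sqrt{d_\theta}+\sqrt{at}\lesssim1$, and Lemma 5.1 gives
$$
\|\mathbf h\|_2\lesssim\sqrt S\lesssim\sqrt{ad_\theta}+\sqrt a\,Bt\le\sqrt{ad_\theta}+\sqrt t.\tag{11}
$$
By (10), for every $j$,
$$
|\hat u_j|\le|g_j|+|h_j|\lesssim\delta:=\sqrt{at}+a\sqrt{d_\theta}.\tag{12}
$$
This is (4). Also $\|\mathbf g\|_2^2=\sum_jv_jg_j^2\le4td_\theta$ on $\mathscr E$, by (9) and (10). Together with (11), this gives $\|\hat{\mathbf u}\|_2\lesssim\sqrt{td_\theta}$, which is (5). $\square$

**Remark 5.1.** Under (6), Lemma 5.2(ii) serves only to save one logarithm. The bounds on $|g_j|$ already give $S\le16t^2ad_\theta$. So Lemma 5.1 and Bernstein's inequality alone yield existence, (5), and (4) with an extra factor $\log d$ in its second term.

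### 5.2 Proof of Theorem 3.2

Keep the notation above, and put $\gamma:=\sqrt a\,Bt$ and $\tau_j:=\Psi'''(\eta_j^\star)$, so that $|\tau_j|\le v_j$. Condition (6) gives $a\lesssim(B^2\sqrt{d_\theta}\log^3d)^{-1}$, and hence
$$
\delta\lesssim\omega\lesssim1,\qquad\gamma\lesssim d_\theta^{-1/4}(\log d)^{-1/2}\lesssim1.\tag{13}
$$

**Step 1: expansion.** On $\mathscr E$, define $\rho_j$ by
$$
\Psi'(\eta_j^\star+\hat u_j)=p_j+v_j\hat u_j+\tfrac12\tau_jg_j^2+v_j\rho_j.
$$
Taylor's theorem, $|\Psi^{(4)}|\le\Psi''$, (2) and (12) give
$$
|\rho_j|\lesssim|\hat u_j^2-g_j^2|+|\hat u_j|^3\lesssim\delta\,(|h_j|+g_j^2).
$$
Insert the expansion into $\nabla f(\hat{\mathbf u})=\mathbf 0$. Since $\mathbf H^{1/2}\Delta_{bias}=-\frac12\sum_j\tau_j\|\mathbf z_j\|_2^2\,\mathbf z_j$, we obtain
$$
\mathbf H^{1/2}\mathbf R=-\boldsymbol\zeta-\mathbf r,\qquad
\boldsymbol\zeta:=\tfrac12\sum_j\tau_j\big(g_j^2-\|\mathbf z_j\|_2^2\big)\mathbf z_j,\qquad
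\mathbf r:=\sum_jv_j\rho_j\mathbf z_j.
$$
By (10) and (11),
$$
\|\mathbf r\|_2\lesssim\delta\big(\|\mathbf h\|_2+\sqrt S\big)\lesssim\delta\sqrt{ad_\theta}+\gamma.
$$

**Step 2: the quadratic term.** We write $\mathbf x^\top\boldsymbol\zeta$ as a quadratic form, as [12] does for query directions. Let $\mathbf P:=\mathbf Z\mathbf Z^\top$, an orthogonal projection. Let $\boldsymbol\xi\in\mathbb R^N$ have entries $(Y_j-p_j)/\sqrt{v_j}$, which are independent, centered and bounded by $2\sqrt B$.

The $j$-th entry of $\mathbf P\boldsymbol\xi$ is $\sqrt{v_j}\,g_j$, and $\mathbb Eg_j^2=\|\mathbf z_j\|_2^2$. So for fixed $\mathbf x$, with $\mathbf D:=\operatorname{diag}\big(\tau_jx_j/(2v_j)\big)$,
$$
\mathbf x^\top\boldsymbol\zeta=\boldsymbol\xi^\top\mathbf{PDP}\boldsymbol\xi-\mathbb E\,\boldsymbol\xi^\top\mathbf{PDP}\boldsymbol\xi.
$$
Moreover,
$$
\|\mathbf{PDP}\|_F^2\le\|\mathbf{DP}\|_F^2\le\sum_jx_j^2\,v_j\|\mathbf z_j\|_2^2\le a\|\mathbf x\|_2^2.
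$$
By Lemma B.3, $|\mathbf x^\top\boldsymbol\zeta|\lesssim\gamma\|\mathbf x\|_2$ with probability at least $1-2e^{-t}$.

Apply this to each distinct $\mathbf z_j$ and each column of $\mathbf H^{-1/2}$, at most $d^2$ vectors in all. With probability at least $1-2d^{-4}$,
$$
\max_j|\mathbf z_j^\top\boldsymbol\zeta|\lesssim\gamma\sqrt a,\qquad\|\mathbf H^{-1/2}\boldsymbol\zeta\|_2\lesssim\gamma\sqrt{\operatorname{tr}(\mathbf H^{-1})}.
$$

**Combining the bounds.** With probability at least $1-3d^{-4}\ge1-d^{-2}$,
$$
\|\mathbf R\|_{Q,\infty}\lesssim\sigma\big(\delta a\sqrt{d_\theta}+\gamma\sqrt a\big),\qquad
\|\mathbf R\|_2\lesssim\delta\sqrt{ad_\theta\|\mathbf H^{-1}\|}+\gamma\sqrt{\operatorname{tr}(\mathbf H^{-1})}.
$$
Substituting (13) and the definitions of $a$ and $\mathbf H$ gives (7) and (8). $\square$

## Appendix A Proof of Corollary 3.1

We work on the event $\mathscr E$ of Section 5.1.

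(i) By (12), $\max_j|\hat u_j|\lesssim1$. Taylor's theorem and (2) give
$$
N\big[\mathcal L(\hat{\boldsymbol\theta})-\mathcal L(\boldsymbol\theta^\star)\big]=\sum_j\big[\Psi(\eta_j^\star+\hat u_j)-\Psi(\eta_j^\star)-p_j\hat u_j\big]\lesssim\sum_jv_j\hat u_j^2=\|\hat{\mathbf u}\|_2^2\lesssim td_\theta.
$$

(ii) Let $t':=4\log d_\theta$. Then $1\le t'\le2t$, so $at'\le1$. Apply Lemma 5.2(i) at level $t'$ to the columns of $\mathbf H^{-1/2}$. Outside an event of probability at most $2d_\theta^{-3}\le d_\theta^{-2}$,
$$
\|\mathbf H^{-1/2}\mathbf g\|_2^2\le4t'\operatorname{tr}(\mathbf H^{-1}).
$$
By (11), (13) and the hypothesis on $N$, we have $\|\mathbf h\|_2^2\lesssim ad_\theta+1\lesssim r_{\rm eff}\log d_\theta$. Hence $\|\mathbf H^{-1/2}\mathbf h\|_2^2\lesssim\operatorname{tr}(\mathbf H^{-1})\log d_\theta$. The claim follows from $\hat{\boldsymbol\theta}-\boldsymbol\theta^\star=\mathbf H^{-1/2}(\mathbf g+\mathbf h)$. $\square$

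## Appendix B Supporting Lemmas

Theorem 3.1 and Corollary 3.1 use only the first two lemmas.

**Lemma B.1** (Bernstein; [15, Theorem 2.8.4]). *Let $X_1,\dots,X_N$ be independent and centered, with $|X_i|\le K$ and $\sum_i\mathbb EX_i^2=V$. For $s>0$,*
$$
\mathbb P\Big\{\Big|\sum_iX_i\Big|>s\Big\}\le2\exp\Big(-\frac{s^2}{2V+2Ks/3}\Big).
$$

**Lemma B.2** (Convex concentration, due to Talagrand and Ledoux; [4, Theorem 6.10]). *Let $\mathbf Y$ have independent coordinates in $[0,1]$. Let $F:[0,1]^N\to\mathbb R$ be convex and $L$-Lipschitz in the Euclidean norm. For $t>0$,*
$$
\mathbb P\big\{F(\mathbf Y)>\mathbb EF(\mathbf Y)+L\sqrt{2t}\big\}\le e^{-t}.
$$

**Lemma B.3** (Hanson–Wright; [14, Theorem 1.1], with $\|\mathbf M\|\le\|\mathbf M\|_F$). *There is an absolute constant $C$ with the following property. If $\boldsymbol\xi$ has independent centered coordinates bounded by $K$, then for every fixed matrix $\mathbf M$ and every $t\ge1$,*
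$$
\mathbb P\big\{|\boldsymbol\xi^\top\mathbf M\boldsymbol\xi-\mathbb E\,\boldsymbol\xi^\top\mathbf M\boldsymbol\xi|>CK^2t\,\|\mathbf M\|_F\big\}\le2e^{-t}.
$$
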